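\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rd}{\mathrm{d}}

\title{An exact finite-sample Wilks theorem for multinomial data and its application to confidence intervals for functions of the probability weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a continuity correction makes the chi-square calibration of the multinomial likelihood ratio statistic valid at every sample size. Consider any log-linear hypothesis with $r$ degrees of freedom on $d+1$ categories. If the statistic is minimized over all ways of moving $3d+r+1$ observations, then it is stochastically smaller than $\chi_r^2$. There is no error term, and no condition on the probability weights or on the design matrix. The order $d$ of the correction is optimal. We prove a similar inequality for linear hypotheses, and we deduce valid $\chi_r^2$ tests for any $r$ smooth constraints, singular or not, once these are relaxed by an explicit tolerance. The proofs rest on a coupling, with almost surely bounded error, between a multinomial vector and a log-concave vector. As an application, we obtain confidence intervals for the negative entropy and other functions of the weights that have guaranteed coverage and the asymptotic length of the delta-method interval.
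\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n$ independent observations fall into $d+1$ categories with unknown probability weights $p$. How should we test a hypothesis on $p$, or bound a function of $p$, if the announced level must hold at the sample size in hand? In practice, the likelihood ratio statistic is compared with a chi-square quantile, with one degree of freedom per constraint. The theorem of Wilks (1938) justifies this only in the limit, for fixed positive weights and at regular points of the hypothesis.

Bax and Ouimet (2023) looked for a finite-sample substitute. They bound a strictly convex function of $p$, such as the negative entropy, by optimizing it over a convex confidence set built from Pearson's statistic. Their method has two costs. First, the level must be adjusted by an amount $\varepsilon_n$ that depends on a lower bound for the weights. With three categories, $\varepsilon_n$ exceeds $0.05$ until $n$ is beyond $10^{15}$, and it is set to zero in their examples. Second, the quantile has $d$ degrees of freedom although only one function is of interest, so the interval is too long even asymptotically.

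We remove both costs by making Wilks' theorem itself exact. In the spirit of Yates (1934), we leave the critical value alone and allow a few observations to be moved in favour of the hypothesis. Moving $O(d)$ observations is enough for every log-linear hypothesis, at all sample sizes, all levels and all values of the nuisance parameters (Theorem~\ref{thm:loglinear}). This covers, for example, independence, conditional independence and absence of higher-order interaction in contingency tables. The same is true for linear hypotheses if the constraints are relaxed by $O(d/n)$ (Theorem~\ref{thm:linear}). For arbitrary smooth constraints tested at level $\alpha$, a relaxation of order $\{d+\log(n/\alpha)\}/n$ suffices (Theorem~\ref{thm:smooth}). All the constants are explicit.

As far as we know, these results are new. Their closest ancestor is the inequality of Alfers and Dinges (1984) and Zubkov and Serov (2013). It states that the normal approximation to the signed root of the binomial likelihood ratio is wrong by at most one observation; see also Harremo\"es and Tusn\'ady (2012), and Carter and Pollard (2004) for the related inequality of Tusn\'ady. That result concerns one degree of freedom and no nuisance parameter.

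For the multinomial under a simple hypothesis, finite-sample tail bounds were proved by Mardia et al.\ (2020), Agrawal (2020), Guo and Richardson (2021) and Bhatt and Pensia (2023). They do not recover the chi-square quantile. Agrawal, for instance, bounds the moment generating function by that of $\chi^2_{2d}$. Rates of convergence (Ulyanov and Zubov, 2009; Assylbekov, 2010) and general non-asymptotic forms of Wilks' theorem (Spokoiny, 2012; Anastasiou and Reinert, 2020) have remainders that depend on the unknown distribution. The split likelihood ratio test of Wasserman et al.\ (2020) is always valid, but remains conservative in the limit. Exact multinomial confidence sets (Chafa\"i and Concordet, 2009; Malloy et al., 2020) involve sums over the sample space and can be disconnected (Lin et al., 2022).

Some of our tools are borrowed. The coupling uses a monotonicity theorem of Efron (1965). The comparison with the chi-square law is made along rays by an argument of Bishop--Gromov type, which Gromov (2003) used for log-concave perturbations of Gaussian measures. The decomposition into rays uses the Pythagorean identity for relative entropy (Csisz\'ar, 1975) in the log-linear case, and imitates Steiner's formula for parallel sets in the linear case.

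Section~\ref{sec:results} contains the definitions and the theoretical results, and Section~\ref{sec:application} applies them to the problem of Bax and Ouimet. The proofs are in Appendix~\ref{sec:proofs}. They rely on two one-dimensional estimates given in Appendix~\ref{sec:estimates}.

\section{Definitions and theoretical results}\label{sec:results}

Let $d,n\geq 1$ be integers. We keep all $d+1$ coordinates and write
\[
\cS_d=\Big\{p\in[0,1]^{d+1}:\sum_i p_i=1\Big\},\qquad \cS_d^o=\cS_d\cap(0,\infty)^{d+1}.
\]
For nonnegative vectors with equal sums, let
\[
\KL(y\|\mu)=\sum_i y_i\log\frac{y_i}{\mu_i},\qquad \TV(y,\mu)=\frac12\|y-\mu\|_1,
\]
with the usual conventions at zero. Throughout, $K\sim\mathrm{Multinomial}(n,p)$ and $\hat p=K/n$. The distribution function of $\chi_r^2$ is $F_r$, and $\chi^2_{r,1-\alpha}=F_r^{-1}(1-\alpha)$.

For a hypothesis $\cM\subseteq\cS_d$ and a number $a\geq0$, the \emph{corrected likelihood ratio statistic} is
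\begin{equation}\label{eq:D}
D_a(\cM)=\inf\big\{2n\,\KL(q\|m):\ m\in\cM,\ q\in\cS_d,\ \TV(q,\hat p)\leq a/n\big\}.
\end{equation}
Thus $D_0(\cM)$ is the usual statistic $G^2$. In $D_a(\cM)$, up to $a$ observations may change category, possibly in fractions. Our goal is to compare $D_a(\cM)$ with $\chi^2_r$ for a value of $a$ that depends on neither $n$ nor $p$.

\begin{remark}\label{rem:free}
The correction costs nothing in the limit. If $a$ and $p\in\cM\cap\cS_d^o$ are fixed, only pairs $(q,m)$ within $O_{\PP}(n^{-1/2})$ of $p$ matter in \eqref{eq:D}. There, the gradient of $2n\KL(\cdot\|m)$ along the simplex is $O_{\PP}(n^{1/2})$. Hence $D_0(\cM)-D_a(\cM)=O_{\PP}(n^{-1/2})$.
\end{remark}

\begin{remark}
No such correction makes Pearson's statistic valid at all levels. Take $d=1$, an integer $j$ with $a<j\leq n$, and let $p_1\to0$. The event $\{K_1=j\}$ has probability of order $p_1^j$. On it, the corrected Pearson statistic is of order $1/p_1$, where the chi-square tail is exponentially small.
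\end{remark}

We begin with a simple hypothesis, for which the Zubkov--Serov inequality can be iterated.

\begin{proposition}[Quantile coupling]\label{prop:simple}
Let $p\in\cS_d^o$. One can construct $K$ together with a random $Q\in\cS_d$ and a variable $\Xi\sim\chi_d^2$ so that, almost surely,
\[
\TV(Q,\hat p)\leq d/n\qquad\text{and}\qquad 2n\,\KL(Q\|p)\leq\Xi .
\]
The second inequality is an equality whenever $Q\in\cS_d^o$. Moreover, $\PP\{D_d(\{p\})\leq x\}\geq F_d(x)$ for all $p\in\cS_d$ and $x\geq0$.
\end{proposition}

A composite hypothesis requires more, because the degrees of freedom of the nuisance parameters must be removed exactly. The first step is to replace the multinomial by a continuous law with the same likelihood ratios. For $s>0$ and a positive vector $p$, let $\QQ_{s,p}$ be the law on $s\cS_d$ whose Lebesgue density is proportional to
\[
\prod_i h_{p_i}(y_i),\qquad\text{where } h_\pi(y)=(\pi/y)^y .
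\]
For $s=n$ and $p\in\cS_d^o$, this density is proportional to $\exp\{-\KL(y\|np)\}$. It is the exponential factor in Sanov's theorem, with no prefactor.

\begin{proposition}[Coupling with a log-concave vector]\label{prop:coupling}
Let $p\in\cS_d^o$. One can construct $K$ together with $Y\sim\QQ_{n,p}$ so that $\TV(K,Y)\leq 3d-1$ almost surely.
\end{proposition}

The second step is to cut the simplex into rays that start on the hypothesis, and to compare the law of $Y$ on each ray with a chi-square law. This gives our main result. The logarithm of a vector is taken coordinatewise.

\begin{theorem}[Log-linear hypotheses]\label{thm:loglinear}
Let $B$ be an $r\times(d+1)$ matrix of rank $r\geq1$ whose rows sum to zero, let $c\in\R^r$, and put
\[
\cM=\{m\in\cS_d^o: B\log m=c\}.
\]
For every $n\geq1$, every $p$ in the closure of $\cM$ and every $x\geq0$,
\[
\PP\{D_{3d+r+1}(\cM)\leq x\}\geq F_r(x).
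\]
\end{theorem}

For linear constraints, such as prescribed means or marginal homogeneity, there is in general no sufficient statistic to condition on. A different family of rays gives the following result.

\begin{theorem}[Linear hypotheses]\label{thm:linear}
Let $A$ be an $r\times(d+1)$ matrix with columns $A_i$, and let $\Gamma_A$ be the convex hull of the differences $A_i-A_j$. For $c\in\R^r$, put
\[
\cM_n=\Big\{m\in\cS_d: Am-c\in\frac{d+1}{n}\,\Gamma_A\Big\}.
\]
For every $n\geq1$, every $p\in\cS_d$ with $Ap=c$ and every $x\geq0$,
\[
\PP\{D_{3d-1}(\cM_n)\leq x\}\geq F_r(x).
\]
\end{theorem}

The last step is to pass to curved hypotheses. Fix any norm $\|\cdot\|$ on $\R^r$. We say that $f:\cS_d\to\R^r$ is \emph{$(L,\kappa,\varepsilon)$-smooth at $p$} if there is a matrix $A$ such that
\begin{equation}\label{eq:smooth}
\max_{i,j}\|A_i-A_j\|\leq L,\qquad \|f(m)-f(p)-A(m-p)\|\leq\kappa\,\KL(m\|p)+\varepsilon\quad(m\in\cS_d).
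\end{equation}
By Pinsker's inequality, a function of class $C^2$ on $\cS_d$ satisfies \eqref{eq:smooth} with $\varepsilon=0$ and with constants that do not depend on $p$.

\begin{theorem}[Smooth hypotheses]\label{thm:smooth}
Let $0<\alpha\leq1/2$, let $f:\cS_d\to\R^r$ be $(L,\kappa,\varepsilon)$-smooth at $p\in\cS_d$, and put
\begin{equation}\label{eq:eta}
\eta_n=\frac{L(d+1)+2\kappa\{d\log2+\log(5n/\alpha)\}}{n}+\varepsilon .
\end{equation}
For every $n\geq1$, with probability at least $1-\alpha$, there is an $m\in\cS_d$ such that
\[
D_{3d}(\{m\})\leq\chi^2_{r,1-\alpha}\qquad\text{and}\qquad\|f(m)-f(p)\|\leq\eta_n .
\]
\end{theorem}

In particular, we may reject the hypothesis $f(p)=c$ when $D_{3d}(\{m:\|f(m)-c\|\leq\eta_n\})$ exceeds $\chi^2_{r,1-\alpha}$. Nothing is assumed about the rank of $A$. The test is therefore valid at singular points, where the usual chi-square test can fail even in the limit (Drton, 2009).

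The correction in Proposition~\ref{prop:simple} and Theorem~\ref{thm:loglinear} cannot be replaced by $o(d)$.

\begin{proposition}[Optimal order]\label{prop:optimal}
There is a constant $c_0>0$ with the following property. If $p$ is uniform and $n=d+1$, then, for every $\alpha\in(0,1)$,
\[
\PP\{D_{c_0d}(\{p\})>\chi^2_{d,1-\alpha}\}\longrightarrow1\qquad\text{as } d\to\infty .
\]
\end{proposition}

\begin{remark}
We do not claim that the numerical constants are optimal, and the tests will be conservative for small samples. The alternative is always the whole simplex. We leave open the case of a restricted alternative, and whether $\log n$ can be removed from \eqref{eq:eta}.
\end{remark}

\section{Application to confidence intervals}\label{sec:application}

\subsection{Description of the problem}

Let $f:\cS_d\to\R$ be a given function. We want bounds $\theta_\star\leq\theta^\star$, computed from $K$, that satisfy
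\begin{equation}\label{eq:coverage}
\PP\{\theta_\star\leq f(p)\leq\theta^\star\}\geq1-\alpha\qquad\text{for all } n\geq1 \text{ and all } p\in\cS_d .
\end{equation}
Following Bax and Ouimet (2023), we ask that they come from optimizing $f$ over a convex set. We also ask that the interval be asymptotically as short as the delta-method interval, which has no finite-sample guarantee.

\subsection{Solution to the problem}

For $a,x\geq 0$, define
\[
\cC_a(x)=\{m\in\cS_d: D_a(\{m\})\leq x\}.
\]

\begin{theorem}[Exact confidence sets and intervals]\label{thm:solution}
Let $0<\alpha\leq1/2$.
\begin{enumerate}
\item[(i)] Each set $\cC_a(x)$ is compact and convex. For all $n$ and $p$, the set $\cC_d(\chi^2_{d,1-\alpha})$ contains $p$ with probability at least $1-\alpha$.
\item[(ii)] Suppose that $f$ is $(L,\kappa,\varepsilon)$-smooth at every point of $\cS_d$. With $\cC=\cC_{3d}(\chi^2_{1,1-\alpha})$ and $\eta_n$ as in \eqref{eq:eta}, the bounds
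\[
\theta_\star=\inf_{m\in\cC}f(m)-\eta_n,\qquad\theta^\star=\sup_{m\in\cC}f(m)+\eta_n
\]
satisfy \eqref{eq:coverage}.
\item[(iii)] Suppose also that $p\in\cS_d^o$ is fixed, that $f$ is of class $C^1$ near $p$, and that $n^{1/2}\eta_n\to0$. Let $\sigma^2=\sum_ip_i\{\partial_if(p)\}^2-\{\sum_ip_i\partial_if(p)\}^2$. Then, almost surely, the two bounds are
\[
f(\hat p)\mp\sigma\,(\chi^2_{1,1-\alpha}/n)^{1/2}+o(n^{-1/2}).
\]
\end{enumerate}
\end{theorem}

Part (i) gives a convex confidence set with no adjustment of the level, and hence simultaneous bounds for all functions of $p$. Parts (ii) and (iii) solve the problem above. Compared with optimizing over a set calibrated by $\chi_d^2$, the interval is asymptotically shorter by the factor $(\chi^2_{d,1-\alpha}/\chi^2_{1,1-\alpha})^{1/2}$ when $\sigma>0$. For $\alpha=0.05$, this factor is about $2.1$ with ten categories and $5.7$ with a hundred.

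Both examples of Bax and Ouimet are covered. For a quadratic form $f(p)=p^\top Sp$ with $\max_{i,j}|S_{ij}|\leq s$, Pinsker's inequality gives $(L,\kappa,\varepsilon)=(4s,2s,0)$. For the negative entropy $f(p)=\sum_ip_i\log p_i$, take $A_i=\log\tilde p_i$ with $\tilde p_i=\max(p_i,1/n)$. Then
\[
f(m)-f(p)-A(m-p)=\sum_im_i\log\frac{m_i}{\tilde p_i}+\sum_ip_i\log\frac{\tilde p_i}{p_i}.
\]
The first sum is at most $\KL(m\|p)$ and at least $-\log\sum_i\tilde p_i\geq-(d+1)/n$. The second lies between $0$ and $(d+1)/(en)$. Hence $(L,\kappa,\varepsilon)=(\log n,1,(d+1)/n)$ works on the whole simplex, and
\[
\eta_n=\frac{(d+1)(1+\log n)+2d\log2+2\log(5n/\alpha)}{n}.
\]
The term $\eta_n$ cannot be omitted. Without it, the interval for the negative entropy covers the true value at the uniform distribution only if $p\in\cC$. That event has limiting probability $F_d(\chi^2_{1,1-\alpha})$, which is less than $1-\alpha$ when $d\geq2$.

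\appendix

\section{Proofs}\label{sec:proofs}

We write $\lambda=np$ and $\varphi(v)=v\log v-v+1$. For vectors with equal sums, $\KL(y\|\mu)=\sum_i\mu_i\varphi(y_i/\mu_i)$. Also, $\KL(nq\|nm)=n\KL(q\|m)$.

We may assume that $p\in\cS_d^o$. In Theorem~\ref{thm:loglinear}, the probability is a polynomial in $p$, so the inequality passes to the closure of $\cM$. In the other results, we delete the categories of weight zero, which only decreases $d$ and the constants. If a single category remains, then $\hat p=p$ and there is nothing to prove.

In the first two proofs, a bar denotes the vector obtained by merging the last two coordinates, and $\pi=p_d/(p_d+p_{d+1})$. Thus $\bar K\sim\mathrm{Multinomial}(n,\bar p)$. Given $\bar K$, the count $K_d$ is $\mathrm{Binomial}(\bar K_d,\pi)$.

\begin{proof}[Proof of Proposition~\ref{prop:simple}]
Let $H(u,v)=\KL\{(u,v)\,\|\,(u+v)(\pi,1-\pi)\}$. For $s>0$, the signed root
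\[
R_s(u)=\operatorname{sgn}(u-s\pi)\{2H(u,s-u)\}^{1/2}
\]
is continuous and increasing on $[0,s]$. For $z\in\R$, let $u(s,z)$ be the point of $[0,s]$ at which $R_s$ is closest to $z$, with $u(0,z)=0$. Put $S(s,z)=(u(s,z),s-u(s,z))$. Then $2H\{S(s,z)\}\leq z^2$, with equality if both coordinates are positive.

Both coordinates of $S(s,z)$ are continuous and nondecreasing in $s$. Indeed, let $z>0$. For $s\leq z^2/\{2\log(1/\pi)\}$, we have $S(s,z)=(s,0)$. For larger $s$, the point moves along the curve $2H=z^2$, on which
\[
\partial_uH=\log\frac{u}{s\pi}>0>\log\frac{v}{s(1-\pi)}=\partial_vH .
\]
So $u$ and $v$ vary in the same direction. The case $z<0$ is symmetric, and $z=0$ is clear. Therefore
\begin{equation}\label{eq:split}
\|S(s,z)-S(s',z)\|_1=|s-s'|.
\end{equation}

Let $X\sim\mathrm{Binomial}(N,\pi)$, and let $\Phi$ be the standard normal distribution function. The theorem of Zubkov and Serov (2013) gives
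\[
\Phi\{R_N(j)\}\leq\PP(X\leq j)\leq\Phi\{R_N(j+1)\},\qquad0\leq j<N .
\]
(They use the sharper end values $(1-\pi)^N$ and $1-\pi^N$, which imply ours since $\Phi(-t)\leq e^{-t^2/2}$ for $t\geq0$.) If $X$ is the quantile transform of a standard normal variable $Z$, it follows that $|X-u(N,Z)|\leq1$.

We now construct $Y=nQ$ by induction on $d$, with $\|K-Y\|_1\leq2d$. The case $d=0$ is trivial. Take $(\bar K,\bar Y,\bar\Xi)$ for $\bar p$, and an independent standard normal $Z$. Split $\bar K_d$ by the binomial quantile transform of $Z$, split $\bar Y_d$ into $S(\bar Y_d,Z)$, and set $\Xi=\bar\Xi+Z^2$. By \eqref{eq:split}, $\|K-Y\|_1\leq\|\bar K-\bar Y\|_1+2$. Moreover,
\[
2\KL(Y\|\lambda)=2\KL(\bar Y\|\bar\lambda)+2H(Y_d,Y_{d+1})\leq\Xi ,
\]
with equality if $Y$ is positive. The last assertion follows because $D_d(\{p\})\leq\Xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
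Let $W(P,P')$ be the least $w$ such that $P$ and $P'$ have a coupling at $\ell^1$ distance at most $w$ almost surely. It satisfies the triangle inequality. We will use two standard facts about laws on the line. If the ratio of two densities, with values in $[0,\infty]$, is nonincreasing, then the first law is stochastically smaller than the second. Also, stochastic inequalities between translates hold almost surely under the quantile coupling.

\emph{Step 1: changing the total.} The theorem of Efron (1965) concerns independent variables with log-concave densities. It states that the conditional expectation of a coordinatewise nondecreasing function, given their sum, is nondecreasing in the sum. Each $h_{p_i}$ is log-concave and integrable on $[0,\infty)$, and $\QQ_{s,p}$ is the corresponding conditional law. By the theorem of Strassen (1965) on stochastic order, for $s\leq s'$ there is a coupling of $\QQ_{s,p}$ and $\QQ_{s',p}$ that is ordered coordinatewise. Taking $\QQ_{0,p}$ to be the point mass at zero, we get
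\begin{equation}\label{eq:efron}
W(\QQ_{s,p},\QQ_{s',p})\leq|s-s'|,\qquad s,s'\geq0 .
\end{equation}

\emph{Step 2: two categories.} Let $N\geq1$ be an integer, $X\sim\mathrm{Binomial}(N,\pi)$ and $(U,N-U)\sim\QQ_{N,(\pi,1-\pi)}$. The log-density of $U$ has the decreasing derivative $\log[(N-u)\pi/\{u(1-\pi)\}]$. Hence, for $1\leq j\leq N-2$,
\[
\frac{\PP(\lfloor U\rfloor=j+1)}{\PP(\lfloor U\rfloor=j)}\leq\frac{(N-j)\pi}{j(1-\pi)}\leq\frac{\PP(X=j)}{\PP(X=j-1)} .
\]
So the ratio $\PP(\lfloor U\rfloor=j)/\PP(X+1=j)$, which is infinite at $j=0$ and zero at $j=N,N+1$, is nonincreasing. It follows that $U$ is stochastically smaller than $X+2$. By symmetry, it is stochastically larger than $X-2$. The quantile coupling gives
\begin{equation}\label{eq:two}
\|(X,N-X)-(U,N-U)\|_1\leq4 .
\end{equation}
This is trivially true for $N=0$ as well. It proves the proposition for $d=1$.

\emph{Step 3: merging two categories.} Let $d\geq2$, $Y\sim\QQ_{n,p}$ and $Y'\sim\QQ_{n,\bar p}$. Put $h=h_{p_d+p_{d+1}}$ and $k(v)=\KL\{(v,1-v)\|(\pi,1-\pi)\}$, with $k=\infty$ outside $[0,1]$. A direct computation gives $h_{p_d}*h_{p_{d+1}}=hJ$, where
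\[
J(t)=t\int_0^1e^{-tk(v)}\rd v=\int_\R e^{-tk(\pi+z/t)}\rd z .
\]
The first expression shows that $J(t)/t$ is nonincreasing. The second shows that $J$ is nondecreasing, because $k$ is convex and $k(\pi)=0$.

Let $g=h_{p_1}*\dots*h_{p_{d-1}}$, which is log-concave. On $(0,n)$, the densities of $\bar Y_d$ and $Y'_d$ are proportional to $h(t)J(t)g(n-t)$ and $h(t)g(n-t)$. Thus $\bar Y_d$ is stochastically larger than $Y_d'$. On $(1,n)$, the ratio of the densities of $\bar Y_d$ and $Y_d'+1$ is proportional to
\[
\frac{J(t)}{t}\cdot\frac{t\,h(t)}{h(t-1)}\cdot\frac{g(n-t)}{g(n-t+1)} .
\]
All three factors are nonincreasing; the logarithmic derivative of the second is $1/t-\log\{t/(t-1)\}\leq0$. The ratio is infinite on $(0,1)$ and zero on $(n,n+1)$. We can therefore arrange that $Y_d'\leq\bar Y_d\leq Y_d'+1$.

Given that their last coordinate equals $t$, the other coordinates of $\bar Y$ and of $Y'$ both have the law $\QQ_{n-t,(p_1,\dots,p_{d-1})}$. By \eqref{eq:efron}, there is a coupling with $\|\bar Y-Y'\|_1\leq2$.

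\emph{Step 4: induction.} Suppose that $W\{\mathrm{Multinomial}(n,\bar p),\QQ_{n,\bar p}\}\leq6(d-1)-2$. By Step 3, we can couple $\bar K$ and $\bar Y$ within $\ell^1$ distance $6d-6$. Given $\bar Y$, the pair $(Y_d,Y_{d+1})$ has the law $\QQ_{\bar Y_d,(\pi,1-\pi)}$. By \eqref{eq:efron} and \eqref{eq:two}, we can couple it with $(K_d,K_{d+1})$ within distance $|\bar K_d-\bar Y_d|+4$. Then $\|K-Y\|_1\leq6d-2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglinear}]
Let $Y\sim\QQ_{n,p}$ and $R=r+2$. By Proposition~\ref{prop:coupling}, it suffices to find functions $\mu\in n\cM$ and $\tilde Y\in n\cS_d$ of $Y$ such that
\begin{equation}\label{eq:target}
\TV(\tilde Y,Y)\leq R,\qquad\PP\{2\KL(\tilde Y\|\mu)\leq x\}\geq F_r(x)\quad(x\geq0).
\end{equation}

\emph{Step 1: the rays.} Let $\mathcal L$ be the row space of $B$, and condition on the affine space $Y+\mathcal L$. On its nonnegative part, $\KL(\cdot\|\lambda)$ has a unique minimizer $\mu$. This minimizer is positive, because $Y$ is positive and $v\log v$ has slope $-\infty$ at zero. Hence $\log(\mu/\lambda)\perp\mathcal L$, which says that $\mu/n\in\cM$. It also gives
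\[
\KL(y\|\lambda)=\KL(y\|\mu)+\KL(\mu\|\lambda)
\]
for nonnegative $y\in\mu+\mathcal L$. Now condition further on the direction $z$ of $Y-\mu$, and write $y(t)=\mu+tz$. By polar coordinates, $Y=y(T)$, where $T$ has density proportional to $t^{r-1}e^{-\KL(y(t)\|\mu)}$ on the bounded interval of those $t>0$ for which $y(t)$ is positive.

\emph{Step 2: the correction.} We clip the extreme ratios $y_i/\mu_i$, as in Huber (1965). If $\TV\{y(t),\mu\}\leq R$, put $\beta_-(t)=\beta_+(t)=1$. Otherwise, define $0<\beta_-(t)<1<\beta_+(t)$ by
\[
\sum_i\{y_i(t)-\beta_+(t)\mu_i\}_+=R=\sum_i\{\beta_-(t)\mu_i-y_i(t)\}_+ .
\]
Let $\tilde y_i(t)$ be the point of $[\beta_-(t)\mu_i,\beta_+(t)\mu_i]$ nearest to $y_i(t)$. Then $\tilde y(t)\in n\cS_d^o$ and $\TV\{\tilde y(t),y(t)\}\leq R$. Each $\tilde y_i(t)$ lies between $\mu_i$ and $y_i(t)$, and is continuous and piecewise linear in $t$. Set
\[
\tilde Y=\tilde y(T),\qquad\tau(t)=\KL(\tilde y(t)\|\mu),\qquad G(t)=\KL(y(t)\|\mu)-\tau(t).
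\]
The density of $T$ is proportional to $we^{-\tau}$, where $w(t)=t^{r-1}e^{-G(t)}$. We verify the hypothesis of Lemma~\ref{lem:ray}.

On each of the two clipped groups of coordinates, $\tilde y_i/\mu_i$ does not depend on $i$. When $\tau>0$, the sum of $\tilde y_i-y_i$ over the group is constant in $t$. Therefore, except at finitely many points,
\begin{equation}\label{eq:derivatives}
t\tau'(t)=\sum_i(y_i-\mu_i)\log\frac{\tilde y_i}{\mu_i},\qquad tG'(t)=\sum_i(y_i-\mu_i)\log\frac{y_i}{\tilde y_i}.
\end{equation}
These formulas also hold where $\tau=0$, and all their terms are nonnegative.

\emph{Step 3: the comparison.} Fix $t$ with $\tau(t)>0$, and put $\rho=\beta_+(t)-1$ and $\delta=\rho/(1+\rho)$. By Lemma~\ref{lem:scalar} and \eqref{eq:derivatives},
\begin{equation}\label{eq:loss}
2\tau(t)\leq(1+\delta)\sum_i(\tilde y_i-\mu_i)\log\frac{\tilde y_i}{\mu_i}\leq(1+\delta)\,t\tau'(t).
\end{equation}

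Next let $s=ut$ with $0<u<1$, and let $I=\{i:sz_i\geq u\rho\mu_i\}$. We claim that
\[
\sum_{i\in I}\{y_i(s)-\tilde y_i(s)\}\geq uR .
\]
If $\beta_+(s)\geq1+u\rho$, all the mass removed at time $s$ comes from $I$, and the sum equals $R$. Otherwise, the sum is at least $\sum_i(sz_i-u\rho\mu_i)_+=uR$. This proves the claim.

For $i\in I$, we have $1-\mu_i/y_i(s)\geq u\rho/(1+u\rho)\geq u\delta$. Since $\log(y_i/\tilde y_i)\geq(y_i-\tilde y_i)/y_i$, the second formula in \eqref{eq:derivatives} gives $sG'(s)\geq R\delta u^2$. Integrating, $G(t)-G(ut)\geq R\delta(1-u^2)/2$. Hence
\[
r\int_0^1\frac{w(ut)}{w(t)}\,\rd u\geq r\int_0^1u^{r-1}\Big\{1+\frac{R\delta(1-u^2)}{2}\Big\}\rd u=1+\frac{R\delta}{r+2}=1+\delta .
\]
Together with \eqref{eq:loss}, this is the hypothesis of Lemma~\ref{lem:ray}. So \eqref{eq:target} holds conditionally on each ray, and therefore unconditionally.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
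Let $Y\sim\QQ_{n,p}$. We construct a map $y\mapsto\mu(y)$ from $n\cS_d^o$ to $n\cM_n$ such that
\begin{equation}\label{eq:projection}
\PP\{2\KL(Y\|\mu(Y))\leq x\}\geq F_r(x)\quad(x\geq0),\qquad\KL(\mu(y)\|\lambda)\leq\KL(y\|\lambda).
\end{equation}
The first property and Proposition~\ref{prop:coupling} give the theorem. The second is needed in the next proof.

\emph{Step 1: the rays.} Consider the polyhedron
\[
\mathcal P=\Big\{\mu\in\R^{d+1}:\sum_i\mu_i=n,\ A(\mu-\lambda)\in(d+1)\Gamma_A\Big\}.
\]
It contains all the points $\lambda+(d+1)(e_i-e_j)$, where $(e_i)$ is the standard basis. Given $y\in n\cS_d^o$, let $\psi_i$ be a function on $(0,\infty)$ with derivative
\[
\psi_i'(v)=1-y_i/v\quad(v\leq y_i),\qquad\psi_i'(v)=(v-y_i)/\lambda_i\quad(v>y_i).
\]
It is strictly convex and tends to infinity at zero. So $\sum_i\psi_i(\mu_i)$ has a unique minimizer $\mu=\mu(y)$ among the positive points of $\mathcal P$. This minimizer is characterized by the condition that $\nu=(-\psi_i'(\mu_i))_i$ belongs to the outer normal cone of $\mathcal P$ at $\mu$. Solving for $y$ gives
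\begin{equation}\label{eq:param}
y_i=\mu_i+\omega_i\nu_i,\qquad\text{where }\ \omega_i=\begin{cases}\mu_i,&\nu_i\geq0,\\ \lambda_i,&\nu_i<0.\end{cases}
\end{equation}

Let $\mathcal F$ be the face of $\mathcal P$ that has $\mu$ in its relative interior, and let its dimension be $d-j$. Its normal cone is $\R\mathbf 1+\mathcal N$, where $\mathcal N\subseteq\mathbf 1^\perp$ is a cone of dimension $j$. The normal cone lies in the span of $\mathbf 1$ and the rows of $A$, so $j\leq r$.

Write $\nu=g+b\mathbf 1$ with $g\in\mathcal N$. The sum $\sum_i\omega_i\nu_i$ is a continuous, strictly increasing function of $b$ onto $\R$. Hence the constraint $\sum_iy_i=n$ determines $b=b(\mu,g)$, and $b(\mu,tg)=tb(\mu,g)$ for $t\geq0$. Thus \eqref{eq:param} is a bijection onto $n\cS_d^o$ from the triples $(\mathcal F,\mu,g)$ for which $\mu$ and $y$ are positive. Scaling $g$ moves $y$ along a straight ray from $\mu$, and the weights $\omega_i$ are constant on that ray. If $j=0$, then $y=\mu$ and there is nothing to prove. Assume from now on that $j\geq1$.

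\emph{Step 2: the Jacobian.} Fix the face $\mathcal F$ and the set $\{i:\nu_i\geq0\}$. On this Borel piece of the parameter space, the bijection agrees with a smooth map, so the area formula applies. Let $V$ and $V_\perp$ have orthonormal columns that span, respectively, the normal cone and the directions of $\mathcal F$. Put $E=\operatorname{diag}\{1+(\nu_i)_+\}$ and $\Omega=\operatorname{diag}(\omega_i)$.

If $b$ is left free, the derivative of $(\mu,\nu)\mapsto y$ is the square matrix $[EV_\perp,\ \Omega V]$. By the Cauchy--Binet formula, its absolute determinant is
\begin{equation}\label{eq:jacobian}
\det(E)\det(V^\top E^{-1}\Omega V)=\sum_{|I|=j+1}\det(V_I)^2\prod_{i\in I}\omega_i\prod_{i\notin I}\{1+(\nu_i)_+\},
\end{equation}
where $V_I$ consists of the rows of $V$ indexed by $I$. The derivative of $\sum_iy_i$ with respect to $b$ is $\sum_i\omega_i$. So, up to a constant, the Jacobian of $(\mu,g)\mapsto y$ at the fixed total $n$ is \eqref{eq:jacobian} divided by $\sum_i\omega_i$.

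\emph{Step 3: the law on a ray.} Condition on $\mathcal F$, on $\mu$ and on the direction of $g$. Let $\nu$ now denote the normal vector that corresponds to the unit vector in that direction. Put
\[
z_i=\omega_i\nu_i,\qquad y(t)=\mu+tz,\qquad\tau(t)=\KL(y(t)\|\mu),\qquad M=\max_i\nu_i .
\]
Since $z\neq0$ and $\sum_iz_i=0$, we have $\min_i\nu_i<0<M$ and $M=\max_iz_i/\mu_i$. Moreover,
\begin{equation}\label{eq:pythagoras}
\KL(y(t)\|\lambda)=\tau(t)+\KL(\mu\|\lambda)+\ell t,\qquad\text{where }\ell=\sum_iz_i\log\frac{\mu_i}{\lambda_i}.
\end{equation}

The weights in \eqref{eq:param} were chosen to make $\ell$ large. Indeed,
\[
\lambda_i\log(\mu_i/\lambda_i)\leq\mu_i-\lambda_i\leq\mu_i\log(\mu_i/\lambda_i),
\]
and $\mu$ maximizes $\langle\nu,\cdot\rangle$ on $\mathcal P$. Therefore
\begin{equation}\label{eq:drift}
\ell\geq\langle\nu,\mu-\lambda\rangle\geq(d+1)\big(\max_i\nu_i-\min_i\nu_i\big)\geq(d+1)M .
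\end{equation}
With \eqref{eq:pythagoras}, this proves the second property in \eqref{eq:projection}.

By Step 2 and polar coordinates in $g$, we have $Y=y(T)$, where $T$ has density proportional to $we^{-\tau}$ with
\[
w(t)=t^{j-1}P(t)e^{-\ell t}.
\]
Here $P(t)$ is the polynomial \eqref{eq:jacobian} evaluated at $t\nu$. Each of its terms has $d-j$ factors $1+t(\nu_i)_+$, so $P'/P\leq(d-j)M$. By \eqref{eq:drift}, the logarithmic derivative of $P(t)e^{-\ell t}$ is at most $-(j+1)M$. Hence
\[
j\int_0^1\frac{w(ut)}{w(t)}\,\rd u\geq j\int_0^1u^{j-1}\{1+(j+1)Mt(1-u)\}\,\rd u=1+Mt .
\]
On the other hand, Lemma~\ref{lem:scalar} with $\beta=1+Mt$ gives $2\tau(t)\leq(1+Mt)\,t\tau'(t)$. By Lemma~\ref{lem:ray}, the conditional probability that $2\tau(T)\leq x$ is at least $F_j(x)\geq F_r(x)$. Averaging over the rays completes the proof of \eqref{eq:projection}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
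Take $A$ from \eqref{eq:smooth}, take $Y$ from Proposition~\ref{prop:coupling}, and let $\mu=\mu(Y)$ be as in \eqref{eq:projection} with $c=Ap$. Put
\[
x=\chi^2_{r,1-\alpha},\qquad\gamma=2\{d\log2+\log(5n/\alpha)\}.
\]

The variable $(\chi_r^2)^{1/2}$ has a log-concave density. Its survival function is therefore log-concave, and equals $1$ at the origin. Since $(1+1/n)^{1/2}\geq1+0.4/n$ and $\alpha\leq1/2$, \eqref{eq:projection} gives
\[
\PP\{2\KL(Y\|\mu)>(1+1/n)x\}\leq\alpha^{(1+1/n)^{1/2}}\leq\alpha\,2^{-0.4/n}\leq\alpha-\frac{\alpha}{5n}.
\]

Next, use polar coordinates around $\lambda$. On each ray, $w(t)=t^{d-1}$, and $\tau(t)=\KL(\lambda+tz\|\lambda)$ satisfies $\tau\leq t\tau'$ by convexity. So Lemma~\ref{lem:ray} applies with $2d$ degrees of freedom, and Markov's inequality gives
\[
\PP\{\KL(Y\|\lambda)>\gamma\}\leq\PP(\chi^2_{2d}>2\gamma)\leq2^de^{-\gamma/2}=\frac{\alpha}{5n}.
\]

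With probability at least $1-\alpha$, neither of these two events occurs. In that case, put $m=\mu/n$. Since $m\in\cM_n$ and $n\KL(m\|p)\leq\gamma$ by \eqref{eq:projection}, condition \eqref{eq:smooth} gives $\|f(m)-f(p)\|\leq\eta_n$. Finally, let $q=(1-1/n)Y/n+m/n$. Then $\TV(q,\hat p)\leq3d/n$ and, by convexity,
\[
2n\KL(q\|m)\leq(1-1/n)\,2\KL(Y\|\mu)\leq x .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Here $\lambda=\mathbf 1$. The function $\psi(v)=\varphi\{\min(v,3)\}$ is bounded, uniformly continuous and at most $\varphi$. If $N\sim\mathrm{Poisson}(1)$, then
\[
\EE\psi(N)\geq e^{-1}\{1+\varphi(2)/2+\varphi(3)/6\}>0.518 .
\]
The counts are exchangeable, and $(K_1,K_2)$ converges in law to two independent copies of $N$. By Chebyshev's inequality, $\sum_i\psi(K_i)\geq0.518\,n$ with probability tending to one.

Choose $C$ such that $|\psi(v)-\psi(v')|\leq0.004+C|v-v'|$ for all $v,v'\geq0$, and put $c_0=0.002/C$. On the event above, every $y\in n\cS_d$ with $\TV(y,K)\leq c_0d$ satisfies
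\[
2\KL(y\|\lambda)\geq2\sum_i\psi(y_i)\geq1.02\,n .
\]
The conclusion follows because $\chi^2_{d,1-\alpha}=d+O(d^{1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solution}]
Relative entropy is jointly convex and lower semicontinuous. So the pairs $(q,m)\in\cS_d^2$ with $\TV(q,\hat p)\leq a/n$ and $2n\KL(q\|m)\leq x$ form a compact convex set, and $\cC_a(x)$ is its projection. The coverage statements in (i) and (ii) follow from Proposition~\ref{prop:simple} and from Theorem~\ref{thm:smooth} with $r=1$.

For (iii), put $x=\chi^2_{1,1-\alpha}$. By Pinsker's inequality, $\cC$ lies within $O(n^{-1/2})$ of $\hat p$, and $\hat p\to p$ almost surely. Taylor's formula gives
\[
2n\KL(q\|m)=n\sum_i\frac{(m_i-\hat p_i)^2}{p_i}+o(1),
\]
uniformly for $\TV(q,\hat p)\leq3d/n$ and bounded $n^{1/2}(m-\hat p)$. Hence $n^{1/2}(\cC-\hat p)$ converges in Hausdorff distance to the ellipsoid $\{v:\sum_iv_i=0,\ \sum_iv_i^2/p_i\leq x\}$. The extreme values of $\langle\nabla f(p),v\rangle$ on this ellipsoid are $\pm\sigma x^{1/2}$. A first-order expansion of $f$ at $\hat p$ finishes the proof.
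\end{proof}

\section{One-dimensional estimates}\label{sec:estimates}

The first lemma turns a bound on volume growth into a comparison with the chi-square law. The second measures how far relative entropy is from being quadratic. They are used in the proofs of Theorems~\ref{thm:loglinear}--\ref{thm:smooth}.

\begin{lemma}\label{lem:ray}
Let $w$ be positive, continuous and integrable on $(0,t_1)$. Let $\tau$ be continuous, nondecreasing and piecewise $C^1$ on $[0,t_1)$, with $\tau(0)=0$. Suppose that, for almost every $t$ with $\tau(t)>0$,
\begin{equation}\label{eq:ray}
2\tau(t)\leq t\tau'(t)\cdot r\int_0^1\frac{w(ut)}{w(t)}\,\rd u .
\end{equation}
If $T$ has density proportional to $we^{-\tau}$, then $\PP\{2\tau(T)\leq x\}\geq F_r(x)$ for all $x\geq0$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:ray} says that $\tau(t)^{-r/2}\int_0^tw$ is nonincreasing where $\tau>0$. It also shows that $\tau$ is strictly increasing there. Put $N(v)=\int_{\{\tau\leq v\}}w$. Since $N$ is constant beyond $\sup\tau$, the function $v^{-r/2}N(v)$ is nonincreasing on $(0,\infty)$.

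Fix $s=x/2>0$, and rescale $w$ so that $N(s)=s^{r/2}$. Then $N(v)\geq v^{r/2}$ for $v\leq s$, and $N(v)\leq v^{r/2}$ for $v\geq s$. By Fubini's theorem,
\begin{align*}
\int_{\{\tau\leq s\}}we^{-\tau}&=e^{-s}N(s)+\int_0^se^{-v}N(v)\,\rd v\geq\Gamma(r/2+1)\,F_r(x),\\
\int_{\{\tau>s\}}we^{-\tau}&=\int_s^\infty e^{-v}\{N(v)-N(s)\}\,\rd v\leq\Gamma(r/2+1)\,\{1-F_r(x)\}.
\end{align*}
Taking the ratio of the two integrals gives the result.
\end{proof}

\begin{lemma}\label{lem:scalar}
If $\beta\geq1$ and $0<v\leq\beta$, then $2\varphi(v)\leq(2-1/\beta)(v-1)\log v$.
\end{lemma}

\begin{proof}
For $v\leq1$, the trapezoidal bound for the convex function $-\log$ gives
\[
2\varphi(v)=2\int_v^1(-\log u)\,\rd u\leq(v-1)\log v .
\]
For $v\geq1$, it suffices to take $\beta=v$. The claim is then equivalent to $(3-1/v)\log v\leq2(v-1)$. Both sides vanish at $v=1$, and the derivative of the left side is
\[
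\frac{\log v+3v-1}{v^2}\leq\frac{4v-2}{v^2}\leq2 .\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} 66, 6297--6302.

Alfers, D. and Dinges, H. (1984). A normal approximation for beta and gamma tail probabilities. \emph{Z. Wahrsch. Verw. Gebiete} 65, 399--420.

Anastasiou, A. and Reinert, G. (2020). Bounds for the asymptotic distribution of the likelihood ratio. \emph{Ann. Appl. Probab.} 30, 608--643.

Assylbekov, Zh. (2010). Convergence rate of multinomial goodness-of-fit statistics to chi-square distribution. \emph{Hiroshima Math. J.} 40, 115--131.

Bax, E. and Ouimet, F. (2023). Non-asymptotic approximations for Pearson's chi-square statistic and its application to confidence intervals for strictly convex functions of the probability weights of discrete distributions. arXiv:2309.01882.

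Bhatt, A. and Pensia, A. (2023). Sharp concentration inequalities for the centred relative entropy. \emph{Inf. Inference} 12, 524--550.

Carter, A. and Pollard, D. (2004). Tusn\'ady's inequality revisited. \emph{Ann. Statist.} 32, 2731--2741.

Chafa\"i, D. and Concordet, D. (2009). Confidence regions for the multinomial parameter with small sample size. \emph{J. Amer. Statist. Assoc.} 104, 1071--1079.

Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 146--158.

Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37, 979--1012.

Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.} 36, 272--279.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13, 178--215.

Guo, F. R. and Richardson, T. S. (2021). Chernoff-type concentration of empirical probabilities in relative entropy. \emph{IEEE Trans. Inform. Theory} 67, 549--558.

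Harremo\"es, P. and Tusn\'ady, G. (2012). Information divergence is more $\chi^2$-distributed than the $\chi^2$-statistics. \emph{Proc. IEEE Int. Symp. Inform. Theory}.

Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.

Lin, H., Li, M., Pimentel-Alarc\'on, D. and Malloy, M. (2022). Geometry of the minimum volume confidence sets. arXiv:2202.08180.

Malloy, M. L., Tripathy, A. and Nowak, R. D. (2020). Optimal confidence regions for the multinomial parameter. arXiv:2002.01044.

Mardia, J., Jiao, J., T\'anczos, E., Nowak, R. D. and Weissman, T. (2020). Concentration inequalities for the empirical distribution of discrete distributions: beyond the method of types. \emph{Inf. Inference} 9, 813--850.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40, 2877--2909.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.

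Ulyanov, V. V. and Zubov, V. N. (2009). Refinement on the convergence of one family of goodness-of-fit statistics to chi-squared distribution. \emph{Hiroshima Math. J.} 39, 133--161.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{Proc. Natl. Acad. Sci. USA} 117, 16880--16890.

Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. \emph{Ann. Math. Statist.} 9, 60--62.

Yates, F. (1934). Contingency tables involving small numbers and the $\chi^2$ test. \emph{Suppl. J. Roy. Statist. Soc.} 1, 217--235.

Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory Probab. Appl.} 57, 539--544.

\endgroup
\end{document}
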